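\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ropt}{\rho^{\rm opt}_{\infty}}
\newcommand{\rpar}{\rho^{\rm par}_{\infty}}

\title{On the Reversibility of an Unregulated Traffic Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A steady-state plan for automated traffic is useful only if the vehicles can be brought into it from wherever they happen to be. On crowded one-way lanes this is in doubt, since a waiting vehicle may block an intersection and cannot back out. We ask whether a traffic jam can always be undone.

We use the discrete model of Dasler and Mount. Vehicles circulate on horizontal and vertical lanes of a $W\times W$ torus, and in one step any set of them may advance, provided that no two end on the same grid point.

First, we prove that for vehicles on arbitrary cyclic routes, every step can be undone by further forward steps, as long as no nonempty proper subset of the vehicles fills all the cells of its routes. In this generality exponentially many steps may be needed. Second, we show that on the torus any configuration can be driven to any other under a counting condition, which holds in particular when every lane is less than half full. Finally, we revisit the published claim that the parity heuristic has optimal asymptotic delay when $W$ is even and all lanes are equally loaded. We show that the claim is false, and we determine exactly the parameters for which an optimum scheduler attains the claimed delay on every instance.
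\end{abstract}

\section{Introduction}

Automated vehicles can in principle cross a grid of streets without stopping, each passing through a gap in the cross traffic. Designing such a pattern is one task, and establishing it after the traffic has fallen into disorder is another. When intersections are close together, a vehicle that waits for one of them stands in another, and the attempt to repair one lane disturbs the lanes that cross it. Since vehicles neither turn nor reverse, a single bad decision might conceivably lower the capacity of the network forever.

Dasler and Mount~\cite{DM} introduced a discrete model in which this issue can be posed precisely. They place $m_x$ vertical and $m_y$ horizontal one-way lanes on a torus of even side $W$, and put $n'=pW$ vehicles in arbitrary positions on each lane. Their \emph{parity heuristic} alternates the right of way in a checkerboard pattern. They state that its asymptotic delay rate is at most
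\[
  \rho^* = \frac{\chi}{1+\chi}, \qquad\text{where } \chi=\max(0,2p-1),
\]
and hence that it is optimal (Lemma~6 and Theorem~3 of the arXiv version). The proof follows the vehicles approaching one intersection, and does not account for a queue that reaches back across another. This leads to the question studied here: \emph{from a given configuration, which others can a scheduler reach?}

Later work on unregulated crossings has considered platoons at a single intersection~\cite{BDEG}, and grids in which the scheduler chooses when vehicles enter~\cite{CHMRS,LLSYH}. Closer to our question is multi-agent path finding. Ardizzoni et al.~\cite{ASCL} and Nebel~\cite{Nebel} showed that a move on a strongly connected digraph can be undone in polynomially many moves, so that the directions of the edges may be ignored. Their method drives all the agents on a directed cycle around that cycle. It requires agents that may take any outgoing edge, as does the work of Yu and Rus on simultaneous rotations~\cite{YR}. Agents confined to their own paths are harder to handle. If they move one at a time, deciding whether all can reach their goals is NP-hard even for straight paths on a grid~\cite{AGHU}. Unit cars that slide both ways along rows and columns form the puzzle $1\times1$ Rush Hour~\cite{TC}, which is PSPACE-complete when fixed blocks are allowed~\cite{Brunner}.

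Section~\ref{sec:def} defines the model. In Section~\ref{sec:rev} we prove that vehicles confined to arbitrary cyclic routes can undo any step, unless a nonempty proper subset of them fills all the cells of its routes. In contrast with~\cite{Nebel}, this may take exponentially long. In Section~\ref{sec:reach} we show that all configurations on the torus are mutually reachable under a counting condition which says, roughly, that there is room to clear one lane of cross traffic. For equally loaded lanes this covers every possible value of $n'$ except perhaps the largest. In Section~\ref{sec:delay} we show that the parity heuristic can stop vehicles forever, and we correct the steady-state theorem of~\cite{DM}. For even $W\ge4$ and $k=W-n'$, the worst-case optimal delay rate equals $\rho^*$ if and only if $2k\ge\max(m_x,m_y)$ and we are not in the case $m_x=m_y=2k\ge4$.

The commutation argument in Lemma~\ref{lem:tour} is of a kind familiar from persistent transition systems~\cite{Keller}, from cycle popping~\cite{Wilson}, and from cycle pushing in rotor-routing~\cite{HLMPPW,ACDE}. Traffic steps do not commute in general, because two vehicles may compete for an empty cell. Our proof removes this competition by filling the empty cells with additional vehicles.

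Three matters remain open. On the torus we bound the length of the schedule polynomially only when the vehicles of every lane fit outside its intersections. We do not classify reachability when the counting condition fails. Where the optimal delay rate exceeds $\rho^*$, we give only lower bounds on it.

\section{Problem Definition}\label{sec:def}

A \emph{route system} is a finite set $V$ of vehicles, where each $v\in V$ has a \emph{route} $R_v$, a cyclically ordered finite set of at least two \emph{cells}. For $M\subseteq V$ let $R(M)=\bigcup_{v\in M}R_v$. A \emph{placement} puts the vehicles on distinct cells, each on its own route, and we always assume that one exists. An unoccupied cell is a \emph{hole}. A vehicle \emph{faces} the next cell of its route, and also the occupant of that cell.

In a \emph{step}, some set of vehicles advance to the cells they face and the others wait. The only requirement is that the result be a placement. This is the collision rule of~\cite{DM}. It lets a vehicle enter a cell that is being vacated, and so lets a closed ring of vehicles advance together. Our results depend on this feature. A placement is \emph{reachable} from another if a finite sequence of steps leads to it.

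A nonempty set $M\subseteq V$ is \emph{tight} if $|R(M)|=|M|$. The system is \emph{packed} if $V$ is tight, and \emph{unobstructed} if no proper subset of $V$ is tight. These properties do not depend on the placement.

A \emph{torus crossing} is a route system on $\ZZ_W^2$, where $W\ge3$. It has $m_y\ge1$ horizontal lanes, called \emph{rows}, and $m_x\ge1$ vertical lanes, called \emph{columns}. The lanes are distinct grid lines, each directed arbitrarily, and every route is a lane. A cell on two lanes is an \emph{intersection}, and a cell on just one is \emph{private}. A \emph{configuration} is a placement taken up to renaming the vehicles within each lane. A torus crossing is \emph{uniform} if every lane has the same number $n'\ge1$ of vehicles. Counting cells then gives
\begin{equation}\label{eq:count}
  n' \le W-\frac{m_xm_y}{m_x+m_y}.
\end{equation}

The \emph{asymptotic delay rate} of an infinite schedule is $\limsup_{t\to\infty}D(t)/t$, where $D(t)$ is the largest number of times that one vehicle waits during the first $t$ steps. A finite initial part of the schedule has no effect on it.

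\section{Reversibility on Cyclic Routes}\label{sec:rev}

The main result of this section places no restriction on how the routes overlap.

\begin{theorem}\label{thm:rev}
In an unobstructed route system, if a placement $P'$ is reachable from a placement $P$, then $P$ is reachable from $P'$.
\end{theorem}

Some such hypothesis is needed. A tight set $M$ occupies all of $R(M)$ in every placement. Any other vehicle whose route meets $R(M)$ can never complete a lap, so none of its moves can be undone.

We first treat packed systems, and then reduce the general case to them.

\subsection{Packed Systems}

Given a placement $P$ of a packed system, let $f_P(v)$ be the vehicle that $v$ faces, and let $g_P(v)$ be the vehicle on the preceding cell of $v$'s route. A \emph{rotation} is a step that advances exactly the vehicles of one cycle of $f_P$. We identify it with this set of vehicles. If it leads to $P'$, then the same set is a cycle of $g_{P'}$. In any step, $f_P$ maps the set of advancing vehicles injectively into itself. That set is therefore a disjoint union of cycles, and the step can be replaced by a sequence of rotations.

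A \emph{tour} at $P$ is a sequence of rotations from $P$ back to $P$ in which every vehicle moves.

\begin{lemma}\label{lem:tour}
In a packed system, suppose that $P'$ is reachable from $P$ and that $\gamma$ is a tour at $P'$. Then $P$ is reachable from $P'$, and the rotations of $\gamma$ can be reordered to form a tour at $P$.
\end{lemma}

\begin{proof}
By induction we may assume that a single rotation $Z$ leads from $P$ to $P'$, so $Z$ is a cycle of $g_{P'}$. Write $\gamma=(Z_1,\ldots,Z_s)$, and let $P_i$ be the placement after $Z_i$. Since every vehicle moves in $\gamma$, there is a last index $j$ with $Z_j\cap Z\ne\emptyset$.

The vehicles of $Z$ have the same positions in $P_j$ as in $P_s=P'$, so $Z$ is a cycle of $g_{P_j}$. So is $Z_j$. Two cycles of a function that share an element are equal, and hence $Z_j=Z$.

Now omit $Z_j$ from $\gamma$. Whether a set can be rotated depends only on the positions of its own vehicles. The later rotations are disjoint from $Z$, so they remain legal. The shortened sequence ends with the vehicles of $Z$ one cell behind their positions in $P'$, and all others as in $P'$. That is, it ends at $P$. Putting $Z$ in front of it gives the required tour at $P$.\qed
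\end{proof}

\begin{lemma}\label{lem:packed}
Theorem~\ref{thm:rev} holds for packed systems.
\end{lemma}

\begin{proof}
A function from a finite set to itself has a cycle, so a rotation is always available. Starting from $P'$, rotate until some placement $P''$ occurs twice. Let $M$ be the set of vehicles that move between the two occurrences. Each of them traverses its whole route, so no vehicle outside $M$ stands on $R(M)$. There are no holes, so $M$ is tight, and therefore $M=V$. We have found a tour at $P''$. As $P''$ is reachable from $P$, Lemma~\ref{lem:tour} shows that $P$ is reachable from $P''$, and hence from $P'$.\qed
\end{proof}

\subsection{Filling the Holes}

\begin{proof}[of Theorem~\ref{thm:rev}]
We may assume that the system is not packed, so that no set is tight, and that a single step leads from $P$ to $P'$. Let $X=R(V)$, and choose a bijection $\beta$ from the holes of $P$ in $X$ to the holes of $P'$ in $X$. On each hole $h$ of $P$ put a \emph{phantom} vehicle whose route consists of all of $X$. Order this route so that $\beta(h)$ follows $h$ if $\beta(h)\ne h$, and arbitrarily otherwise. The given step extends to a step of the enlarged system, in which the phantom on $h$ ends on $\beta(h)$.

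The enlarged system is packed. It is also unobstructed. Indeed, a set without phantoms is not tight, and a set $M$ with a phantom has $R(M)=X$, so it is tight only if it contains every vehicle. By Lemma~\ref{lem:packed}, some sequence of steps undoes the extended step. Deleting the phantoms from this sequence leaves a sequence of steps from $P'$ to $P$.\qed
\end{proof}

\subsection{The Time Needed to Undo a Step}

The proof waits for a placement to repeat. For general routes the resulting exponential bound cannot be avoided.

\begin{proposition}\label{prop:counter}
For every $N\ge2$ there is an unobstructed route system with $N$ vehicles and $N$ cells in which undoing a certain step takes at least $2^{N-1}-1$ steps.
\end{proposition}

\begin{proof}
For $1\le i<N$ give vehicle $i$ the route $(0,1,\ldots,i)$, and give vehicle $N$ the route $(0,1,\ldots,N-1)$. If $N\notin M$, then $|R(M)|=1+\max M>|M|$, and otherwise $|R(M)|=N$. So the system is packed and unobstructed. For $i<N$, let bit $i$ be $0$ if vehicle $i$ is on cell $i$, and $1$ otherwise.

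Suppose that $i$ is the least index of a zero bit. By induction on $j$, each vehicle $j<i$ is on cell $j-1$. Thus cell $i-1$ holds a vehicle of index greater than $i$, and the vehicles on cells $0,\ldots,i$ form a cycle of $f_P$. It is the only cycle, because every cycle uses cell $0$. Rotating it sets bits $1,\ldots,i-1$ to $0$, sets bit $i$ to $1$, and leaves the other bits unchanged. Hence the only nonempty step increments a binary counter.

Start with all bits zero and vehicle $N$ on cell $0$. After the first nonempty step, the counter must climb to $2^{N-1}-1$ before it can return to zero.\qed
\end{proof}

\subsection{Evacuating a Set of Cells}

We need one more general tool. To \emph{push} a vehicle $v$, consider $v$, the vehicle it faces, the vehicle that one faces, and so on. If this sequence ends with a vehicle facing a hole, advance all of its vehicles. Otherwise it runs into a cycle, and we advance only the vehicles of that cycle. A push is a nonempty step, and the only cell that it can turn into a hole is the cell of $v$.

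\begin{lemma}\label{lem:evac}
In an unobstructed system, let $Q$ be a set of cells such that $|R(M)\setminus Q|\ge|M|$ for all $M\subseteq V$. From any placement, repeatedly pushing a vehicle that stands on $Q$ empties $Q$ after finitely many steps.
\end{lemma}

\begin{proof}
Suppose that the process runs forever, and let $M\ne\emptyset$ be the set of vehicles that move infinitely often. They visit every cell of $R(M)$ infinitely often, so the other vehicles come to rest outside $R(M)$. A cell outside $Q$ stays occupied once it has been occupied. From some time on, then, every cell of $R(M)\setminus Q$ holds a vehicle of $M$. By hypothesis this accounts for all of $M$, so no vehicle of $M$ visits $Q$ again. Thus $R(M)\cap Q=\emptyset$ and $M$ is tight. It follows that $M=V$ and that $Q$ is empty, a contradiction.\qed
\end{proof}

\section{Reachability on the Torus}\label{sec:reach}

Theorem~\ref{thm:rev} makes reachability an equivalence relation in unobstructed systems. We now give a condition under which a torus crossing has only one class. The positions and directions of the lanes are arbitrary, and $W$ may be odd.

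\begin{theorem}\label{thm:reach}
Consider a torus crossing with at most $W-a$ vehicles in each row and at most $W-b$ in each column, where $a$ and $b$ are positive integers satisfying
\begin{equation}\label{eq:room}
  a(m_y-1)+b\,m_x\ \ge\ m_xm_y .
\end{equation}
If $a\ge2$ or $m_y=1$, then every configuration is reachable from every other. In particular, the optimal asymptotic delay rate does not depend on the initial configuration.
\end{theorem}

When all the lanes are loaded to these bounds there are $am_y+bm_x-m_xm_y$ holes on them. Condition~(\ref{eq:room}) then asks for just $a$ holes in the whole network, the number in a row that is free of cross traffic.

The assumption on $a$ cannot be dropped. Take $m_y=W\ge5$ rows with $W-1$ vehicles each, and two northbound columns with two vehicles each. Then~(\ref{eq:room}) holds with $a=1$ and $b=W-2$. But no two vertical vehicles can be at the same height, so the cyclic order of their heights never changes.

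\begin{corollary}\label{cor:reach}
All configurations of a torus crossing are mutually reachable in each of the following cases:
\begin{enumerate}
\item[(i)] rows have at most $n_h$ vehicles and columns at most $n_v$, where $n_h,n_v\ge1$ and $n_h+n_v<W$;
\item[(ii)] the crossing is uniform, and $n'$ is not the largest integer satisfying~(\ref{eq:count}).
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) take $a=W-n_h\ge2$ and $b=W-n_v$. Then $a+(b-1)\ge W$, so
\[
 a(m_y-1)+(b-1)m_x\ \ge\ W\min(m_y-1,m_x)\ \ge\ m_x(m_y-1),
\]
which is~(\ref{eq:room}). For (ii) take $a=b=k=W-n'$. Then $(k-1)(m_x+m_y)\ge m_xm_y$, so $k\ge2$. If $k\le m_x+m_y$, then $k(m_x+m_y-1)\ge(k-1)(m_x+m_y)$ gives~(\ref{eq:room}). Otherwise already $km_x\ge m_xm_y$.\qed
\end{proof}

For example, suppose that all lanes point east or north. In case (i) we can move the horizontal vehicles to $n_h$ of the diagonals $x+y=\text{const}$, and the vertical vehicles to $n_v$ others. After that no vehicle ever needs to wait.

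To prove Theorem~\ref{thm:reach}, we first clear one row of cross traffic. We then use this row to carry the vertical vehicles to their targets one at a time.

\subsection{Clearing a Row}

Number the rows $0,\ldots,m_y-1$ from bottom to top. The \emph{content} of a row is the set of columns that have one of their own vehicles standing on it. A configuration is \emph{clear} if every content has at most $a$ elements and the content of row $0$ is empty.

\begin{lemma}\label{lem:clear}
If the loads are bounded as in Theorem~\ref{thm:reach} and~(\ref{eq:room}) holds, then no set of vehicles is tight, and a clear configuration is reachable from every configuration.
\end{lemma}

\begin{proof}
The function $\sigma(i,j)=ai+(b-1)j-ij$ is affine in each variable. By~(\ref{eq:room}) it is nonnegative at all four corners of $[0,m_y-1]\times[0,m_x]$, and hence on the whole rectangle. If the vehicles of a nonempty set $M$ come from $i$ rows and $j$ columns, then
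\begin{equation}\label{eq:excess}
 |R(M)|-|M|\ \ge\ ai+bj-ij\ =\
 \begin{cases}
   \sigma(i-1,j)+a\ \ge\ a & \text{if } i\ge1,\\
   \sigma(i,j)+j\ \ge\ j & \text{if } i\le m_y-1.
 \end{cases}
\end{equation}
In particular $M$ is not tight.

Lemma~\ref{lem:evac} therefore lets us empty any single cell. While some row has fewer than $W-a$ vehicles, empty one of its cells and add a temporary vehicle of that row there. The bounds on the loads continue to hold, and so does~(\ref{eq:excess}).

Once every row has $W-a$ vehicles, let $Q$ consist of any $a$ cells of row $0$. If $M$ contains a vehicle of row $0$, then $i\ge1$ and $|R(M)\cap Q|=a$. Otherwise $i\le m_y-1$ and $|R(M)\cap Q|\le j$. By~(\ref{eq:excess}) and Lemma~\ref{lem:evac} we can empty $Q$. The other $W-a$ cells of row $0$ now hold its own vehicles, and no row has room for more than $a$ vertical vehicles. Deleting the temporary vehicles from the schedule completes the proof.\qed
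\end{proof}

\subsection{Using the Cleared Row as a Ferry}

Assume the hypotheses of Theorem~\ref{thm:reach}. By Lemma~\ref{lem:clear}, Theorem~\ref{thm:rev} applies. We may therefore move a vehicle \emph{backward} into a hole, since this undoes a legal step.

Call a row \emph{light} if its content has at most one element, and call rows $j$ and $j+1$ \emph{adjacent}. The \emph{pattern} of a configuration is the set of cells occupied by vertical vehicles. We use the following operations on configurations, and we keep the size of every content at most $a$.

\begin{description}
\item[Slide:] On a segment of a lane that holds no crossing vehicle, forward and backward moves rearrange the vehicles of the lane arbitrarily. In particular, the vehicles of a light row can be put on any of its cells outside the pattern.
\item[Transfer:] Suppose that a segment of a column has a vertical vehicle at one end, a hole at the other, and only private cells in between. A slide interchanges the states of the two ends and changes nothing else.
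\item[Pour:] Let a light row with content $L$ be adjacent to a row with content $K$, and let $S\subseteq K\setminus L$ satisfy $|L|+|S|\le a$. Slide the vehicles of the light row off the columns in $S$, and make a transfer in each of these columns. The contents become $L\cup S$ and $K\setminus S$.
\end{description}

\begin{lemma}\label{lem:swap}
The contents of two adjacent rows, one of which is light, can be swapped without changing the rest of the pattern.
\end{lemma}

\begin{proof}
Let the contents be $(L,K)$, with $|L|\le1$. If $L\subseteq K$, pour $K\setminus L$ into the first row. If $K=\emptyset$, pour $L$ into the second. Otherwise $L=\{x\}$ with $x\notin K\ne\emptyset$. Let $z$ be the first column of $K$ to the right of $x$, in cyclic order.

Pour $K\setminus\{z\}$ into the first row, which leaves the second row light. Then pour $\{x\}$ into the second row. This is allowed because $m_y\ge2$ and hence $a\ge2$. The contents are now $(K\setminus\{z\},\{x,z\})$. The segment of the first row from $x$ to $z$ holds no vertical vehicle and has a hole at $x$. Slide this hole to $z$ and make a transfer in column $z$. The contents become $(K,\{x\})$.\qed
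\end{proof}

\begin{lemma}\label{lem:ferry}
Any two clear configurations are mutually reachable.
\end{lemma}

\begin{proof}
Suppose that row $0$ is light, with content $L$. Let $c$ be a cell of a column $x$, not on row $0$. If $c$ is an intersection, let $K$ be the content of its row. We claim that each of the following changes can be made without affecting the rest of the pattern.
\begin{enumerate}
\item[(i)] If $L=\emptyset$ and $c$ is in the pattern, remove $c$ from it and set $L=\{x\}$.
\item[(ii)] If $L=\{x\}$, $c$ is not in the pattern, and either $c$ is private or $|K|<a$, add $c$ to the pattern and set $L=\emptyset$.
\item[(iii)] If $L=\{x\}$, $c$ is an intersection not in the pattern, and $z\in K$, replace $z$ by $x$ in $K$ and set $L=\{z\}$.
\end{enumerate}

Use Lemma~\ref{lem:swap} repeatedly to carry $L$ upward. If $c$ is on row $j$, stop at row $j-1$. If $c$ is private, stop at a row joined to $c$ by private cells of column $x$. For private $c$, changes (i) and (ii) are now a transfer, preceded in (i) by a slide. For an intersection, (i) is a pour of $\{x\}$, (ii) is a pour of $K$ followed by a swap, and (iii) is a pour of $K\setminus\{z\}$ followed by a swap. In each case the new $L$ has at most one element, so it can be swapped back down to row $0$. This returns the contents it passed to their original rows, and proves the claim.

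Let $B$ be the pattern of the target configuration, and let $A$ be the current pattern. If $L=\emptyset$ and $A\ne B$, apply (i) to a cell of $A\setminus B$. If $L=\{x\}$, then $A$ has a cell of column $x$ on row $0$, where $B$ has none. Since $A$ and $B$ have equally many cells in this column, it contains a cell $c\in B\setminus A$. Apply (ii) to $c$ if possible. If not, the row of $c$ has content $K$ with $|K|=a$ and $x\notin K$. Its target content includes $x$ and has at most $a$ elements, so it omits some $z\in K$. Apply (iii) with this $z$.

Changes (ii) and (iii) increase $|A\cap B|$. Change (i) preserves it and is never made twice in succession. The process therefore ends, with $A=B$.

It remains to arrange the horizontal vehicles. For $j=1,\ldots,m_y-1$, pour the whole content of row $j$ into row $j-1$. Then, for $j=m_y-1,\ldots,1$, do the following. Row $j$ has empty content, so slide its vehicles to their target cells. These cells avoid $B$, so we can transfer the former content of row $j$ back from row $j-1$. Finally, slide the vehicles of row $0$ to their targets.\qed
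\end{proof}

\begin{proof}[of Theorem~\ref{thm:reach}]
By Lemma~\ref{lem:clear} and Theorem~\ref{thm:rev}, every configuration is equivalent to a clear one. By Lemma~\ref{lem:ferry}, all clear configurations are equivalent.\qed
\end{proof}

\subsection{Crossings with Room to Park}

Each backward move above appeals to Theorem~\ref{thm:rev}, and so the proof gives no polynomial bound. Backward moves are unnecessary when the intersections are sparse enough.

\begin{proposition}\label{prop:park}
Suppose that a torus crossing has $n$ vehicles, and that no lane has more vehicles than private cells. Then any configuration can be driven to any other in at most $4nW$ steps, which can be computed in time polynomial in $W$.
\end{proposition}

\begin{proof}
Repeatedly push a vehicle that stands on an intersection. No private cell ever becomes a hole. If all private cells of a lane are occupied, they hold all its vehicles from then on. None of these can move, since that would force one of them into an intersection. So whenever a vehicle is about to move, its lane has a private cell that has been empty from the start. Hence each vehicle moves at most $W$ times, and after at most $nW$ steps all intersections are empty. Call such a configuration \emph{parked}.

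Apply the same procedure to the target with all lanes reversed. Read backward, it leads from a parked configuration to the target in at most $nW$ steps.

We connect the two parked configurations one nonempty lane at a time. Let $u_1<\cdots<u_s$ and $w_1<\cdots<w_s$ be the initial and final positions in $[0,W)$, measured along the lane. At time $t$ put vehicle $i$ at $\min(u_i+t,\,w_i+W)$. These numbers increase strictly with $i$ and span less than $W$, so there is no collision. The lane is finished in fewer than $2W$ steps.\qed
\end{proof}

\section{Steady-State Delay}\label{sec:delay}

We now return to the setting of~\cite{DM}. Throughout this section the crossing is uniform, $W\ge4$ is even, $p=n'/W$, and $m=\max(m_x,m_y)$. Each lane has $k=W-n'\ge1$ \emph{gaps}, meaning cells not occupied by its own vehicles. For fixed $W,n',m_x,m_y$, let $\rpar$ and $\ropt$ be the asymptotic delay rates of the parity heuristic and of an optimum scheduler. Each is taken in the worst case over the positions and directions of the lanes and the initial placement. The claimed rate can be written as
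\[
  \rho^*=1-\frac{\min(p,1/2)}{p}<\frac12 .
\]

\subsection{The Parity Heuristic}

At time $t$, a horizontal vehicle on $(x,y)$ is \emph{on-parity} if $x+y+t$ is even, and a vertical vehicle is on-parity if $x+y+t$ is odd. Under the heuristic, when two vehicles face the same intersection, the one that is off-parity waits. A vehicle facing a waiting vehicle must also wait, and all others advance.

\begin{theorem}\label{thm:parity}
We have $\rpar=1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m_x=2$, $m_y=1$, and $W/2<n'<W$;
\item[(b)] $m_x=m_y=2$ and $2\le n'<W$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $2k\le W-2$. Take an eastbound row $y=0$ and northbound columns $x=0$ and $x=2$. Put the vehicles of column $x=0$ on any of its private cells, and start the other two lanes as in the first line of this table.
\[
\begin{array}{l|l|l}
 & \ \text{gaps of the row} & \ \text{gaps of column } x=2\\ \hline
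 t \text{ even}\ & \ x=3,5,\ldots,2k+1\ & \ y=0,2,\ldots,2k-2\\
 t \text{ odd} & \ x=2,4,\ldots,2k & \ y=1,3,\ldots,2k-1
\end{array}
\]
At an even time the vehicle on $(1,0)$ yields to the one on $(2,-1)$. The queue behind it, which covers $(0,0)$, waits too. The vehicles of the row at $x=2,4,\ldots,2k$ advance, as does all of column $x=2$. This gives the second line.

At an odd time the vehicles on $(-1,0)$ and $(1,0)$ are both on-parity, and the whole row advances. In column $x=2$ only the vehicles at $y=0,2,\ldots,2k-2$ advance. This restores the first line. Thus $(0,0)$ always holds a horizontal vehicle, and the vehicles of column $x=0$ eventually stop forever.

(b) Direct row $y=0$ east, row $y=1$ west, column $x=0$ south, and column $x=2$ north. Place two vehicles on each lane as shown, and any others on private cells.
\[
\begin{array}{r|ccc}
 y=2\ & \downarrow & & \\
 1\ & \downarrow & \leftarrow & \leftarrow\\
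 0\ & \rightarrow & \rightarrow & \uparrow\\
 -1\ & & & \uparrow\\ \hline
 & \ x=0\ & \quad1\quad & \quad2\quad
\end{array}
\]
The six vehicles shown at heights $0$ and $1$ form a ring, each facing the next. Those on $(1,0)$ and $(1,1)$ each compete with a vertical vehicle for an intersection, and at any time one of these two is off-parity. It waits, so the whole ring waits, and so do the vehicles on $(2,-1)$ and $(0,2)$. None of the eight ever moves.\qed
\end{proof}

Example (b) could be avoided by amending the heuristic so that rings always advance. This would not help in example (a), where no ring ever forms.

\subsection{Analysis of the Optimum Scheduler}

We begin with an upper bound on the flow. Its first two terms give the inequality $\ropt\ge\rho^*$ of~\cite{DM}. The third reflects the room that cross traffic takes up.

\begin{lemma}\label{lem:flow}
In a schedule with asymptotic delay rate $\rho$, every edge of every lane is crossed at least $p(1-\rho)t-o(t)$ times in the first $t$ steps. Moreover,
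\[
  p(1-\rho)\le\min\left(p,\ \frac12,\ \frac km\right).
\]
\end{lemma}

\begin{proof}
Each of the $n'$ vehicles of a lane completes at least $(1-\rho)t/W-o(t)$ laps, which proves the first statement. The bound $p$ is trivial. Two edges lead into an intersection, and at most one is crossed in a step, which gives $1/2$. Finally, some lane is crossed by $m$ others. At most $k$ crossing vehicles can stand on it, so at most $k$ enter it in a step, which gives $k/m$.\qed
\end{proof}

\begin{lemma}\label{lem:steady}
If $2k\ge m$, then for every choice of lanes there is a configuration from which some schedule has asymptotic delay rate $\rho^*$.
\end{lemma}

\begin{proof}
If $k\ge W/2$, place all vehicles on-parity. As observed in~\cite{DM}, they can then advance forever without waiting.

If $k<W/2$, choose coordinates $x_1<\cdots<x_{2k}$ that include those of all columns, and $y_1<\cdots<y_{2k}$ that include those of all rows. \emph{Mark} the cells $(x_i,y_j)$. At time $t$ let the gaps of each row be its marked cells with $i+j+t$ odd, and let the gaps of each column be its marked cells with $i+j+t$ even. Each lane has $k$ gaps. Each intersection is a gap of exactly one of its lanes, so this is a configuration.

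To pass from time $t$ to $t+1$, advance each vehicle on a marked cell, together with the vehicles between it and the next marked cell of its lane. Every edge is crossed once in two steps, so the vehicles of a lane make $W$ moves in two steps. They keep their cyclic order, so the distances they travel differ by less than $W$. Each therefore has average speed $W/(2n')=1/(2p)$.\qed
\end{proof}

The existence of such a configuration does not mean that it can be reached. In the following case the system is packed, and Lemma~\ref{lem:tour} supplies an invariant.

\begin{lemma}\label{lem:trap}
If $m_x=m_y=2k\ge4$, then $\ropt\ge\rho^*+1/(2pm^3)$.
\end{lemma}

\begin{proof}
Here $p\ge1/2$, and there are $2km-m^2=0$ holes. Put the lanes at coordinates $0,\ldots,m-1$. Direct row $y=1$ west, column $x=0$ south, and all other lanes east or north.

The private cells are always full. So if $W>m$, a vehicle leaves the $m\times m$ block of intersections exactly when another of the same lane enters at the opposite side. Identifying these two vehicles, any schedule induces a schedule on the packed $m\times m$ torus, with $m/2$ vehicles in each lane. We work on this smaller torus. The \emph{type} of a cell is the orientation of its occupant.

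Initially, let $(x,y)\in\{0,1,2,3\}^2$ be horizontal if $x-y\equiv0$ or $1\pmod 4$, and let any other cell be horizontal if $x+y$ is even. The remaining cells are vertical. Each lane has $m/2$ vehicles. The vehicles on
\[
 (0,0),\ (1,0),\ (2,0),\ (2,1),\ (1,1),\ (0,1)
\]
form a ring $Z$ of four horizontal and two vertical vehicles.

We claim that there are never $m$ consecutive steps in which all vehicles advance. Suppose otherwise. These steps decompose into a tour $\gamma$. Consider the periodic motion obtained by repeating them, and let $T_t(c)$ be the type of $c$ at time $t$ in this motion. Let $c'$ and $c''$ be the predecessors of $c$ in its row and in its column. Exactly one vehicle enters $c$ in each step, so
\begin{equation}\label{eq:type}
  T_{t+1}(c)=T_t(c')=T_t(c'').
\end{equation}

The cell $(0,0)$ lies on directed cycles of lengths $4$ and $6$. By~(\ref{eq:type}) its type has periods $4$ and $6$, and hence period $2$. Both types occur there, so they alternate. Every cell is reached from $(0,0)$ by a directed path, so the type of every cell alternates. Now~(\ref{eq:type}) shows that each vehicle always faces one of the other orientation. Every rotation in $\gamma$ is therefore \emph{balanced}, that is, it has equally many horizontal and vertical vehicles.

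By Lemma~\ref{lem:tour} there is a tour at the initial placement consisting of balanced rotations. But $Z$ remains a ring until one of its vehicles moves, so the first rotation of this tour that meets $Z$ is $Z$ itself. Since $Z$ is not balanced, the claim follows.

Thus any $m$ consecutive steps contain at most $m^3-1$ moves, shared among $2m^2$ edges. Each of these edges is crossed as often as a corresponding edge of the original torus. Lemma~\ref{lem:flow} gives $p(1-\rho)\le(m^3-1)/(2m^3)$ for every schedule, which is the stated bound.\qed
\end{proof}

In particular, suppose that every grid line is a lane. With $W/2$ vehicles per lane, Lemma~\ref{lem:trap} gives a jam from which no scheduler can recover, although a free-flowing configuration exists. With one vehicle fewer per lane, Corollary~\ref{cor:reach} shows that every jam can be dissolved. Combining the three lemmas with Theorem~\ref{thm:reach} gives the exact range of validity of the formula in~\cite{DM}.

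\begin{theorem}\label{thm:delay}
Let $W\ge4$ be even, let $n',m_x,m_y$ be the parameters of a uniform torus crossing, and let $k=W-n'$. Then $\ropt\ge\chi/(1+\chi)$. Equality holds if and only if $2k\ge\max(m_x,m_y)$ and it is not the case that $m_x=m_y=2k\ge4$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:flow} gives the inequality. If $2k<m$, then $k/m<1/2$, and $p>1/2$ because $m\le W$. The same lemma then shows that the inequality is strict. If $m_x=m_y=2k\ge4$, it is strict by Lemma~\ref{lem:trap}.

If $m_x=m_y=2k=2$, there are no holes, and each lane occupies exactly one of its two intersections. The only two configurations are those used in Lemma~\ref{lem:steady}, so equality holds.

In the remaining cases we may assume by symmetry that $m_x\ge m_y$. Then $2k\ge m_x$ and $2k\ge m_y+1$, so
\[
  k(m_y-1)+km_x\ \ge\ \frac{m_x}{2}(m_y-1)+\frac{m_y+1}{2}\,m_x\ =\ m_xm_y .
\]
Also $k\ge2$ unless $m_y=1$. Theorem~\ref{thm:reach} therefore applies with $a=b=k$. From any initial placement we can reach the configuration of Lemma~\ref{lem:steady} in finitely many steps, and then follow its schedule.\qed
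\end{proof}

\begin{thebibliography}{10}

\bibitem{AGHU}
M.~Abrahamsen, T.~Geft, D.~Halperin, and B.~Ugav.
\newblock Coordination of multiple robots along given paths with bounded junction complexity.
\newblock In {\em Proc.\ 22nd Internat.\ Conf.\ on Autonomous Agents and Multiagent Systems}, 2023. arXiv:2303.00745.

\bibitem{ASCL}
S.~Ardizzoni, I.~Saccani, L.~Consolini, and M.~Locatelli.
\newblock Multi-agent path finding on strongly connected digraphs.
\newblock In {\em Proc.\ 61st IEEE Conf.\ on Decision and Control}, 2022.

\bibitem{ACDE}
D.~Auger, P.~Coucheney, L.~Duhaz\'e, and K.~R. Etse.
\newblock Generalized {ARRIVAL} problem for rotor walks in path multigraphs.
\newblock arXiv:2307.01897, 2023.

\bibitem{BDEG}
J.~J. Besa~Vial, W.~E. Devanny, D.~Eppstein, and M.~T. Goodrich.
\newblock Scheduling autonomous vehicle platoons through an unregulated intersection.
\newblock arXiv:1609.04512, 2016.

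\bibitem{Brunner}
J.~Brunner, L.~Chung, E.~D. Demaine, D.~Hendrickson, A.~Hesterberg, A.~Suhl, and A.~Zeff.
\newblock $1\times1$ {Rush Hour} with fixed blocks is {PSPACE}-complete.
\newblock arXiv:2003.09914, 2020.

\bibitem{DM}
P.~Dasler and D.~M. Mount.
\newblock On the complexity of an unregulated traffic crossing.
\newblock In {\em Algorithms and Data Structures}, LNCS 9214, pages 224--235. Springer, 2015. arXiv:1505.00874.

\bibitem{CHMRS}
J.-L. De~Carufel, D.~Hill, A.~Maheshwari, S.~Roy, and L.~F. Schultz Xavier~da Silveira.
\newblock Constant delay lattice train schedules.
\newblock arXiv:2107.04657, 2021.

\bibitem{HLMPPW}
A.~E. Holroyd, L.~Levine, K.~M\'esz\'aros, Y.~Peres, J.~Propp, and D.~B. Wilson.
\newblock Chip-firing and rotor-routing on directed graphs.
\newblock In {\em In and Out of Equilibrium 2}, pages 331--364. Birkh\"auser, 2008.

\bibitem{Keller}
R.~M. Keller.
\newblock A fundamental theorem of asynchronous parallel computation.
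\newblock In {\em Parallel Processing}, LNCS 24, pages 102--112. Springer, 1975.

\bibitem{LLSYH}
X.~Lin, M.~Li, Z.-J.~M. Shen, Y.~Yin, and F.~He.
\newblock Rhythmic control of automated traffic, {Part II}: Grid network rhythm and online routing.
\newblock {\em Transportation Sci.}, 2021. arXiv:2010.05416.

\bibitem{Nebel}
B.~Nebel.
\newblock The small solution hypothesis for {MAPF} on strongly connected directed graphs is true.
\newblock arXiv:2210.04590, 2022.

\bibitem{TC}
J.~Tromp and R.~Cilibrasi.
\newblock Limits of {Rush Hour} logic complexity.
\newblock arXiv:cs/0502068, 2005.

\bibitem{Wilson}
D.~B. Wilson.
\newblock Generating random spanning trees more quickly than the cover time.
\newblock In {\em Proc.\ 28th Annu.\ ACM Sympos.\ Theory Comput.}, pages 296--303, 1996.

\bibitem{YR}
J.~Yu and D.~Rus.
\newblock Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms.
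\newblock In {\em Algorithmic Foundations of Robotics XI}, pages 729--746. Springer, 2015.

\end{thebibliography}

\end{document}
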